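\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\bbr}{\mathbb R}
\newcommand{\bbb}{\mathbb B}
\newcommand{\Sp}{\mathbb S_+}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbf E}
\newcommand{\M}{\mathbf M}
\newcommand{\e}{\mathbf e}
\newcommand{\p}{\mathbf p}
\newcommand{\q}{\mathbf q}
\newcommand{\dd}{\mathbf d}
\newcommand{\one}{\mathbf 1}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ve}{\varepsilon}
\newcommand{\Op}{\operatorname{Op}}

\begin{document}

\title{\bf Sharp oracle inequalities over all scanning designs\\ in non parametric computerized tomography}
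\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An image on the unit ball of $\bbr^d$ is estimated from $n$ values of its Radon transform. The errors are i.i.d.\ with an unknown law and a bounded fourth moment, and the statistician chooses the hyperplanes. We construct a two-stage procedure which selects the design together with the estimator. For images with a H\"older continuous Radon transform it satisfies sharp oracle inequalities. The benchmark is the bias--variance bound of filtered back projection, minimized over all design densities and over radially monotone filters. Up to logarithms, the rest term is $N^{d-1}\ln|\Lambda|/n$ for a finite family $\Lambda$ of filters of bandwidth $N$, and $N^{2d-3}/n$ for all such filters, resolved at the frequency scale $1/\ln n$. For $d\ge3$ neither order can be improved in general.

We also find the exact minimax risk over all sequential designs for anisotropic and mixed Sobolev balls of smoothness $\beta>1/2$, and we attain it adaptively. Outside the isotropic case the rate is polynomially faster than with uniformly distributed directions. For mixed smoothness it is $n^{-2\beta/(2\beta+2-1/d)}$. In the plane the same exact risk is attained when the axes of the ball are unknown, whereas every non sequential design then loses a power of $n$.
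\end{abstract}

\section{Introduction}\label{sec1}

We work with the tomography regression model of Fourdrinier and Pergamenshchikov \cite{FP},
\begin{equation}\label{model}
y_l=R(S)(\nu_l,s_l)+\xi_l\,,\qquad 1\le l\le n\,.
\end{equation}
The image $S\in L_2(\bbr^d)$, $d\ge2$, is real and vanishes outside the unit ball $\bbb$. For $|\nu|=1$, the number $R(S)(\nu,s)$ is its integral over the hyperplane $\{x\cdot\nu=s\}$. The errors are i.i.d., and their law $\p$ belongs to the family $\cP$ defined by
\begin{equation}\label{noise}
\E_\p\xi_1=0\,,\qquad \varsigma_*\le\sigma_\p:=\E_\p\xi_1^2\le\varsigma^*\,,\qquad \E_\p\xi_1^4\le\varsigma_1\,.
\end{equation}
The constants $0<\varsigma_*\le\varsigma^*$ and $\varsigma_1\ge3(\varsigma^*)^2$ are fixed and unknown.

A \emph{procedure} consists of a design $(\nu_l,s_l)_{l\le n}$ and an estimator $\wh S$. In a \emph{sequential} design, $(\nu_l,s_l)$ may depend on $y_1,\dots,y_{l-1}$ and on an independent randomization. In a \emph{non sequential} design it depends on the randomization only. The quadratic risk and the robust risk are
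\begin{equation}\label{risks}
\cR_\p(\wh S,S)=\E_\p\int_\bbb|\wh S-S|^2\,dx\,,\qquad \cR^*(\wh S,S)=\sup_{\p\in\cP}\cR_\p(\wh S,S)\,.
\end{equation}

Oracle inequalities with a leading constant close to one are called sharp. They go back to Kneip \cite{Kn}. They were extended to inverse problems by Cavalier, Golubev, Picard and Tsybakov \cite{CGPT}, and to non Gaussian heteroscedastic regression by Galtchouk and Pergamenshchikov \cite{GP}. For tomography, minimax rates were found in \cite{JS,KT}, and Cavalier and Tsybakov \cite{CT} attained Pinsker's constant \cite{Pi} adaptively in white noise. In \cite{FP} the directions are those of the lattice points, they all receive the same number of offsets, and the data choose the weights of a Fourier series. In all these works the design is given, and only the estimator is selected.

The construction in \cite{FP} suggests that the design matters more than this. There a Fourier coefficient is estimated from a single direction, with a variance which does not grow with the frequency. Thus the problem is ill-posed because the measurements are shared among all directions. An observer who knew where the Fourier transform of $S$ is large could share them better. Our question is whether one can do as well as this observer without knowing $S$.

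Optimal fixed designs for indirect regression are studied in \cite{BBDJ}, and square-root allocation of the dose is familiar in medical imaging \cite{GK}. There are many algorithms for choosing the angles sequentially, for example \cite{BPBS,BHHHP,HHP,WLL}, but these papers give no minimax rates. In direct regression, sequential designs can improve the constant under heteroscedastic noise \cite{Ef}, and they do not improve the rate on H\"older classes \cite{CWN}. We know of no earlier oracle inequality for \eqref{model} in which the designs are among the competitors.

We obtain such an inequality. Let $\cB_\p(\lambda,w,S)$ be the bias--variance bound for filtered back projection with filter $\lambda$ and design density $w$; see \eqref{bench}. For a finite family $\Lambda$ of radially monotone filters with bandwidths $N_\lambda\le n$, for $R(S)$ H\"older continuous and for $n$ large, our procedure $S^*$ satisfies
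\begin{equation}\label{intro}
\cR_\p(S^*,S)\le\Big(1+\frac C{\ln n}\Big)\min_{\lambda\in\Lambda}\Big\{\inf_w\cB_\p(\lambda,w,S)+(\ln n)^c\,\frac{N_\lambda^{d-1}(1+\ln|\Lambda|)}n\Big\}.
\end{equation}
The factor $N^{d-1}/n$ is the variance of one coefficient of frequency $N$ under the uniform design. It already governs the rest term in \cite{CGPT}, where only the filter is chosen. A second inequality covers all monotone filters at once.

The gain is in the rate of convergence. Consider an anisotropic Sobolev ball with smoothness $(\beta_1,\dots,\beta_d)$, and put $\beta=\min\beta_k$, $\mu=\sum_k\beta/\beta_k$. Consider also a ball of mixed smoothness $\beta$. For $\beta=1$ the latter bounds the mixed derivative that appears in \cite{FP}. When $\beta>1/2$, the rates have the form $n^{-2\beta/(2\beta+D)}$ with the following $D$.
\begin{center}
\begin{tabular}{l|cc}
 & anisotropic & mixed\\ \hline
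known axes, best design & $2\mu-1$ & $2-1/d$\\
unknown axes, best sequential design & $\max(2\mu-1,d-1)$ & $\max(2-1/d,d-1)$\\
unknown axes, any non sequential design & $\ge\mu+d-1$ & $\ge d$\\
known axes, uniformly distributed directions & $\ge\mu+d-1$ & $\ge d$
\end{tabular}
\end{center}
In the first line we obtain the exact constant, adaptively. The same holds in the second line when $D>d-1$, which is always so in the plane. When $D=d-1$, the second line is exact up to logarithms.

The main difficulty is that the design has to be chosen before most of the data exist. The unbiased risk estimate of \cite{FP,CGPT}, computed from a uniform pilot scan, has a standard deviation of order $N^{3d/2-1}/n$. This can be far larger than the risk of the best design. Our pilot scan is of another kind. It measures a few random local coefficients of $R(S)$ very accurately, and many others roughly, on all intermediate scales. In this way it estimates the energy of $S$ in a given set of directions and a given frequency band with a small relative error, plus an additive error of order $N^{d-1}/n$ up to logarithms.

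Several tools are borrowed. Sampling on all scales is Levin's strategy in property testing \cite{Go}, and is related to the level sets of \cite{IW}. We use the median of means \cite{NY}, penalties given by code lengths \cite{BBM}, and bands of small relative width as in \cite{CT}. The lower bounds use Gaussian priors in the manner of \cite{Pi}, and Assouad's method for sequential designs as in \cite{ACD}.

Section \ref{sec2} describes the procedure, and Section \ref{sec3} states the results. Section \ref{sec4} collects the properties of the model that we need. The theorems are proved in Section \ref{sec5}, and three analytic lemmas are proved in the Appendix.

\section{Model and design selection}\label{sec2}

Throughout, $\ell=\ln n$, $\delta=1/\ell$ and $\e(t)=\exp(2\pi\sqrt{-1}\,t)$. The norm $\|\cdot\|$ is the $L_2$ norm over the whole space, and $\theta(z)=\int S(x)\e(-x\cdot z)\,dx$. Directions are integrated over the half sphere $\Sp=\{|\nu|=1,\ \nu_d>0\}$ with respect to surface measure. We use polar coordinates and the slice theorem \cite{Na}:
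\begin{equation}\label{slice}
\int f\,dz=\int_{\Sp}\!\int_\bbr f(\rho\nu)|\rho|^{d-1}d\rho\,d\nu\,,\qquad \int R(S)(\nu,s)\e(-\rho s)\,ds=\theta(\rho\nu)\,.
\end{equation}
For $0<\alpha\le1$, let $\Theta(\alpha,L)$ be the set of images with $\|S\|\le L$ for which $R(S)$ is bounded by $L$ and is $\alpha$-H\"older in $(\nu,s)$ with constant $L$.

We first describe the competitors. A \emph{gauge} is an even Borel function $T\ge1$ on the sphere with $\int T^{d-1/2}d\nu<\infty$. It defines the star-shaped set $U=\{\rho\nu:|\rho|\le T(\nu)\}$. We shall use
\[
T_0(\nu)=1\qquad\text{and}\qquad T_1(\nu)=|\nu_1\cdots\nu_d|^{-1/d}\,,
\]
for which $U$ is the unit ball and the hyperbolic cross $\{|z_1\cdots z_d|\le1\}$. A \emph{filter} is an even Borel function $\lambda:\bbr^d\to[0,1]$ which is nonincreasing along rays from the origin, equals $1$ on $U$, and vanishes outside $NU$ for some $N$. The infimum $N_\lambda$ of such $N$ is its \emph{bandwidth}. Put
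\[
S_\lambda(x)=\int\lambda(z)\theta(z)\e(x\cdot z)\,dz\,,\qquad h_\nu(t)=\int|\rho|^{d-1}\lambda(\rho\nu)\e(\rho t)\,d\rho\,.
\]
A \emph{design density} is a positive probability density $w$ on $\Sp\times[-1,1]$. If the points $(\nu_l,s_l)$ are drawn independently from $w$, the filtered back projection centred at a bounded function $f$ is, for $x\in\bbb$,
\begin{equation}\label{fbp}
\wh S_{\lambda,w}(x)=\int_{\Sp}\!\int_{-1}^1f(\nu,s)h_\nu(x\cdot\nu-s)\,ds\,d\nu+\frac1n\sum_{l=1}^n\frac{y_l-f(\nu_l,s_l)}{w(\nu_l,s_l)}\,h_{\nu_l}(x\cdot\nu_l-s_l)\,.
\end{equation}
Its mean is $S_\lambda$. The centring serves only to remove the variance caused by drawing the design at random. Let $A=R(\one_\bbb)(\nu,\cdot)$, so that $A(s)$ is a multiple of $(1-s^2)_+^{(d-1)/2}$. Our benchmark is the squared bias plus the variance caused by the errors:
\begin{equation}\label{bench}
\cB_\p(\lambda,w,S)=\|S-S_\lambda\|^2+\frac{\sigma_\p}nV(\lambda,w)\,,\qquad V(\lambda,w)=\int_{\Sp}\!\int_{-1}^1\frac{(A*h_\nu^2)(s)}{w(\nu,s)}\,ds\,d\nu\,.
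\end{equation}
By the Cauchy--Schwarz inequality, $V(\lambda,\cdot)$ is minimized by the density $w_\lambda$ proportional to $(A*h_\nu^2)^{1/2}$. Lemma \ref{LeV} shows that the minimum is close to $Q^2(\lambda)$, where
\begin{equation}\label{Q}
Q(\lambda)=A_*\int_{\Sp}\|h_\nu\|\,d\nu\,,\qquad A_*=\int_{-1}^1\sqrt{A(s)}\,ds\,.
\end{equation}
We use \eqref{Q} also for functions $\lambda$ which are not filters.

Next we split the bias into bands. Fix a real $\varphi\in C_c^\infty(-1,1)$ with $\sum_{i\in\mathbb Z}\varphi^2(t-i)=1$, and put
\[
\varphi_i(\rho\nu)=\varphi\big(\ell\ln(|\rho|/T(\nu))-i\big)\,,\qquad \lambda_i(\nu)=\lambda\big(e^{(i-1)\delta}T(\nu)\nu\big)\,.
\]
We call $\lambda_i$ the $i$th \emph{profile} of $\lambda$. It equals $1$ for $i\le1$. For a Borel function $u:\Sp\to[0,1]$, the energy missed by $u$ in band $i$ is
\begin{equation}\label{Mi}
\M_i(u)=\int_{\Sp}(1-u(\nu))^2\int\varphi_i^2(\rho\nu)|\theta(\rho\nu)|^2|\rho|^{d-1}d\rho\,d\nu\,.
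\end{equation}

\medskip\noindent{\bf The pilot scan.} It is non sequential and has three independent parts. By the \emph{median estimate with block size $q$} of a mean we understand the median of $\lceil8(2d+1)\ell\rceil$ empirical means, each computed from $q$ independent copies.

(a) Take an $n^{-1/(4d)}$-net of $\Sp\times[-1,1]$ with $O(n^{1/4})$ points, and measure $\lfloor\sqrt n\rfloor$ times at each point. Let $\wh f(\nu,s)$ be the average of the measurements at the nearest point of the net.

(b) Measure repeatedly at a hyperplane with $s=1$, where $R(S)=0$. Let $\wh\sigma$ be the median estimate of the mean of $y^2$, with block size $\lfloor\sqrt n\rfloor$.

(c) Do the following for each band $2\le i\le I:=1+\lfloor\ell^2\rfloor$. Let $\psi_{i,\nu}$ be the real function with Fourier transform $|\rho|^{(d-1)/2}\varphi_i(\rho\nu)$, and put
\[
K_i(\nu,s)=\int_{-1}^1|\psi_{i,\nu}(s-s')|\,ds'\,,\qquad \Gamma_i=\int_{\Sp}\!\int_\bbr K_i^2\,ds\,d\nu\,.
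\]
A \emph{site} is a random point $(\nu,s)$ with density $K_i^2/\Gamma_i$. To take a \emph{reading} at this site, draw $s'\in[-1,1]$ with density $|\psi_{i,\nu}(s-s')|/K_i(\nu,s)$, measure $y$ at $(\nu,s')$, and record $y\operatorname{sign}\psi_{i,\nu}(s-s')$. Let $j_*$ be the largest integer with $2^{j_*}\le n/\ell^8$, and put
\[
t_j=4\ell\,2^{j-j_*}\,,\qquad \chi_j(v)=\big(\min(v,t_{j+1})-t_j\big)_+\,.
\]
For each $0\le j<j_*$ draw $2^j$ independent sites $(\nu_{jk},s_{jk})$. At each of them compute the median estimate $\wh g_{jk}$ of the mean reading, with block size $2^{j_*-j}\lceil\ell^2\rceil$. We estimate \eqref{Mi} by
\begin{equation}\label{Mhat}
\wh\M_i(u)=\Gamma_i\sum_{j=0}^{j_*-1}2^{-j}\sum_{k=1}^{2^j}(1-u(\nu_{jk}))^2\chi_j(\wh g_{jk}^{\,2})\,.
\end{equation}
The three parts together use $O(n/\ell^2)$ measurements, which is less than $\delta n$ for large $n$.

\medskip\noindent{\bf The selection rule.} Let $\Lambda$ be a finite family of filters with $N_\lambda\le n$. Let $I_\lambda$ be the largest $i$ with $\lambda_i\not\equiv0$, so that $e^{(I_\lambda-1)\delta}\le N_\lambda$ and $I_\lambda\le I$. On each set $\Lambda_i=\{\lambda_i:\lambda\in\Lambda\}$ fix \emph{code lengths} $x_i(u)\ge1$ with $\sum_{u\in\Lambda_i}e^{-x_i(u)}\le1$. The penalty and the cost function are
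\begin{gather}
P_n(\lambda)=\sum_{i=2}^{I_\lambda}p_i\,x_i(\lambda_i)\,,\qquad p_i=(4d+4)\ell^2t_0\Gamma_i\,,\label{pen}\\
J_n(\lambda)=\sum_{i=2}^{I_\lambda}\wh\M_i(\lambda_i)+\sum_{i=I_\lambda+1}^I\big(\wh\M_i(0)-p_i\big)_++\frac{\wh\sigma}nQ^2(\lambda)+P_n(\lambda)\,.\label{cost}
\end{gather}
Let $\wh\lambda$ minimize $J_n$ on $\Lambda$, and put $\lambda^*(z)=\wh\lambda(e^{-2\delta}z)$. In the second stage we draw all the remaining points from $w_{\lambda^*}$. The estimator $S^*$ is \eqref{fbp} computed from these points, with $\lambda=\lambda^*$ and $f=\wh f$. The procedure uses neither $\alpha$, $L$ nor the constants in \eqref{noise}.

\section{Main results}\label{sec3}

In the first two theorems $C$ and $c$ depend only on $d$, and $n_0$ depends only on $d,T,\alpha,L$ and $\cP$.

\begin{theorem}\label{Th1}
Let $n\ge n_0$, let $\Lambda$ be a finite family of filters with $N_\lambda\le n$, and take $x_i\equiv1+\ln|\Lambda|$. Then \eqref{intro} holds for every $S\in\Theta(\alpha,L)$ and every $\p\in\cP$, the infimum being taken over all design densities.
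\end{theorem}

It is not necessary to restrict the filters to a family. Put $\bar\lambda(z)=\sup_{|\zeta|<\delta}\lambda(z+\zeta)$. This thickens $\lambda$ by much less than the unit scale on which $\theta$ varies. For the gauge $T_0$, $\bar\lambda$ is again a filter.

\begin{theorem}\label{Th2}
Let $T=T_0$. There are a family $\Lambda$ and code lengths, depending only on $n$ and $d$, such that for $n\ge n_0$, $S\in\Theta(\alpha,L)$ and $\p\in\cP$,
\begin{equation}\label{all}
\cR_\p(S^*,S)\le\Big(1+\frac C{\ln n}\Big)\inf_{\lambda,w}\Big\{\|S-S_\lambda\|^2+\frac{\sigma_\p}nV(\bar\lambda,w)+(\ln n)^c\frac{N_\lambda^{2d-3}}n\Big\}.
\end{equation}
The infimum is taken over all filters with $N_\lambda\le n$ and all design densities.
\end{theorem}

Taking the supremum over $\p$ gives both inequalities for the robust risk, with $\varsigma^*$ in place of $\sigma_\p$.

\begin{remark}
In the plane the rest term in \eqref{all} is $N/n$ up to logarithms, while the variance for a disc of radius $N$ is of order $N^3/n$. A filter which equals $1$ at one point with $|z|=N$ has $Q^2(\bar\lambda)\ge c\,\delta^2N$. So the price of competing with all designs and all filters is, up to logarithms, the variance of a single line of frequencies.
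\end{remark}

For $d\ge3$ the rest terms are optimal up to logarithms, even if one allows a large leading constant.

\begin{theorem}\label{Th3}
Let $d\ge3$, $T=T_0$, $\p=\mathcal N(0,\varsigma^*)$ and $M\ge1$. There are $c_1,c_2,N_0>0$ with the following property. If $N\ge N_0$, $n\ge N^{3d}$ and $m$ is an integer with $1\le m\le c_1N^{d-2}$, then there is a family $\Lambda$ with $N_\lambda\le2N$ and $\ln|\Lambda|\le dm\ln N$ such that every sequential procedure satisfies
\[
\sup_{S\in\Theta(1,1)}\Big\{\cR_\p(\wh S,S)-M\min_{\lambda\in\Lambda}\inf_w\cB_\p(\lambda,w,S)\Big\}\ge c_2\frac{mN^{d-1}}n\,.
\]
This remains true if $V(\lambda,w)$ is replaced by $V(\bar\lambda,w)$. For $m=\lfloor c_1N^{d-2}\rfloor$ the bound is of order $N^{2d-3}/n$.
\end{theorem}

We turn to efficiency. For $r>0$ let $W(a,r)$ be the set of images with $\int a|\theta|^2dz\le r$, where $a$ has one of the forms
\begin{align*}
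&\text{(A)}\quad a(z)=\sum_{k=1}^d|z_k|^{2\beta_k}\,,&&\beta=\min_k\beta_k>1/2\,,&&\gamma_k=1/\beta_k\,;\\
&\text{(M)}\quad a(z)=\prod_{k=1}^d|z_k|^{2\beta}\,,&&\beta>1/2\,,&&\gamma_k=1/(d\beta)\,.
\end{align*}
Let $W^\circ(a,r)$ be the union of the sets $W(a(O\,\cdot),r)$ over all orthogonal matrices $O$. Put
\[
\gamma^*=\max_k\gamma_k\,,\qquad \mu=\beta\sum_k\gamma_k\,,\qquad \kappa=2\sum_k\gamma_k-\gamma^*\,,\qquad \dd=\beta\kappa\,.
\]
Thus $\dd=2\mu-1$ in case (A), while $\mu=1$ and $\dd=2-1/d$ in case (M). For a vector $\omega$, let $\omega'$ be obtained by setting to zero the coordinates with $\gamma_k<\gamma^*$. Define
\begin{gather}
H^2(\omega)=\int_\bbr|u|^{2d-2}\big(1-\sqrt{a(u\omega)}\big)_+^2du\,,\qquad \q=A_*\int_{\Sp}\frac{H(\omega)}{|\omega'|^{1/2}}\,d\omega\,,\label{qconst}\\
\mathbf r_n=\Big(1+\frac2\kappa\Big)\,r^{\kappa/(\kappa+2)}\Big(\frac{\kappa\,\varsigma^*\q^2}{2n}\Big)^{2/(\kappa+2)}\asymp n^{-2\beta/(2\beta+\dd)}\,.\label{rn}
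\end{gather}
The constant $\q$ is finite. In case (A) this is because $H$ is bounded. In case (M), $H$ is a multiple of $T_1^{d-1/2}$, and
\[
\q=A_*\,\frac{\Gamma(1/(4d))^d}{\Gamma(1/4)}\,\frac{2d\beta}{\sqrt{(2d-1)(2d-1+d\beta)(2d-1+2d\beta)}}\,.
\]

To adapt to these classes we use the filters
\begin{equation}\label{family}
\lambda(z)=\max\Big\{\one_U(z)\,,\ \big(1-\sqrt{a(Oz)}/t\big)_+\one_{NU}(z)\Big\},\qquad t,N\in\{1,\dots,n\}\,.
\end{equation}
Here $a$ is of either form, and its smoothness parameters run through a grid of mesh $e^{-\ell^3}$ in $[1/2,\ell]$. Let $S_1^*$ be the procedure of Theorem \ref{Th1} with $T=T_1$ and $O$ the identity. Let $S_0^*$ be the one with $T=T_0$ and $O$ in a minimal $e^{-\ell^3}$-net of the orthogonal group. In both cases $\ln|\Lambda|=O(\ell^3)$. Neither procedure depends on $a$, $r$ or $\cP$.

\begin{theorem}\label{Th4}
Let $a$ be of the form {\rm(A)} or {\rm(M)}. With the infimum taken over all sequential procedures,
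\[
\lim_{n\to\infty}\mathbf r_n^{-1}\inf_{\wh S}\sup_{S\in W(a,r)}\cR^*(\wh S,S)=\lim_{n\to\infty}\mathbf r_n^{-1}\sup_{S\in W(a,r)}\cR^*(S_1^*,S)=1\,.
\]
\end{theorem}

\begin{theorem}\label{Th5}
Let $a$ be of the form {\rm(A)} or {\rm(M)}. There are $c_0,c>0$ such that the following holds, in {\rm(ii)} and {\rm(iii)} for all large $n$.
\begin{itemize}
\item[(i)] If $\dd>d-1$, in particular if $d=2$, then $\mathbf r_n^{-1}\sup_{W^\circ(a,r)}\cR^*(S_0^*,S)\to1$.
\item[(ii)] If $\dd\le d-1$, then, with the infimum over all sequential procedures,
\[
c_0\,n^{-\frac{2\beta}{2\beta+d-1}}\le\inf_{\wh S}\sup_{W^\circ(a,r)}\cR^*(\wh S,S)\le\sup_{W^\circ(a,r)}\cR^*(S_0^*,S)\le(\ln n)^c\,n^{-\frac{2\beta}{2\beta+d-1}}\,.
\]
\item[(iii)] Every non sequential procedure satisfies
\[
\sup_{W^\circ(a,r)}\cR^*(\wh S,S)\ge c_0\,n^{-\frac{2\beta}{2\beta+\mu+d-1}}\,.
\]
If each $\nu_l$ is uniformly distributed, this holds already on $W(a,r)$.
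\end{itemize}
\end{theorem}

\begin{remark}
We have $\mu+d-1>\max(\dd,d-1)$, except in case (A) with $\beta_1=\dots=\beta_d$. Hence, when the axes are unknown, two stages gain a power of $n$ over one stage, and further stages gain at most logarithms. For example, in the plane with $(\beta_1,\beta_2)=(1,3)$ the rate is $n^{-6/11}$, while no non sequential design beats $n^{-6/13}$. For a square integrable mixed derivative and known axes the rate is faster than $n^{-1/2}$ in every dimension, while uniformly distributed directions give at best $n^{-2/(2+d)}$.
\end{remark}

\begin{remark}
The bias in \eqref{bench} is taken over $\bbr^d$, and the loss over $\bbb$. For a particular image the benchmark can therefore exceed the risk of \eqref{fbp}. By Theorem \ref{Th4}, nothing is lost asymptotically in the minimax sense on the classes $W(a,r)$. We have not optimized $n_0$ or the logarithmic factors, and we make no claim about the cost of minimizing \eqref{cost}.
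\end{remark}

\section{Properties of the regression model \eqref{model}}\label{sec4}

From now on $n$ is large, and the constants $C,c$ may change from line to line. Constants that multiply $\delta$, and exponents of $\ell$, depend only on $d$.

\begin{proposition}\label{PrLin}
For every filter $\lambda$, design density $w$ and bounded $f$,
\[
\cR_\p(\wh S_{\lambda,w},S)\le\|S-S_\lambda\|^2+\frac{\sigma_\p+\sup|R(S)-f|^2}n\,V(\lambda,w)\,.
\]
\end{proposition}

\begin{proof}
Since $Q(\lambda)<\infty$, the integrals in \eqref{fbp} converge in $L_2(\bbb)$. By \eqref{slice} the mean of $\wh S_{\lambda,w}$ is $S_\lambda$ on $\bbb$. The summands in \eqref{fbp} are i.i.d., and $\int_\bbb h_\nu^2(x\cdot\nu-s)\,dx=(A*h_\nu^2)(s)$. Bounding their variance by their second moment gives the result.
\end{proof}

The next proposition is the key step. It says that the pilot scan estimates the missed energy with a small relative error.

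\begin{proposition}\label{PrPilot}
Let $S\in\Theta(\alpha,L)$, $\p\in\cP$ and $n\ge n_0$. Then
\begin{equation}\label{pi}
\E_\p\sup|R(S)-\wh f|^2\le\delta\sigma_\p\qquad\text{and}\qquad p_i\le\ell^c\,e^{(d-1)i\delta}/n\,.
\end{equation}
Moreover, with probability at least $1-Cn^{-2d}$ we have $|\wh\sigma-\sigma_\p|\le\delta\sigma_\p$ and, for all $2\le i\le I$ and all $u\in\Lambda_i$,
\begin{equation}\label{good}
|\wh\M_i(u)-\M_i(u)|\le4\delta\M_i(u)+p_ix_i(u)\,,\qquad |\wh\M_i(0)-\M_i(0)|\le4\delta\M_i(0)+p_i\,.
\end{equation}
\end{proposition}

\begin{proof}
The expectation in \eqref{pi} is at most $2L^2n^{-\alpha/(2d)}+C\varsigma^*n^{-1/4}$, which gives the first bound.

Put $\rho_0=e^{i\delta}T(\nu)$ and write $|\rho|=\rho_0(1+\delta v)$. On each half line, the Fourier transform of $\psi_{i,\nu}$ is $\rho_0^{(d-1)/2}$ times a function of $v$ which is supported in $[-2,2]$ and is bounded in $C^2$ uniformly in $\delta$. Hence $\|\psi_{i,\nu}\|_{L_1}\le C\rho_0^{(d-1)/2}$. Young's inequality gives $\Gamma_i\le Ce^{(d-1)i\delta}\int T^{d-1}d\nu$. Since $t_0\le8\ell^9/n$, the second bound in \eqref{pi} follows.

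For a variable with variance at most $b$, the inequalities of Chebyshev and Hoeffding show that the median estimate with block size $q$ has error at most $2\sqrt{b/q}$, except with probability $n^{-2d-1}$. This proves the claim on $\wh\sigma$.

Fix a band $i$. The mean reading at the site $(\nu,s)$ is
\[
g(\nu,s)=\big(\psi_{i,\nu}*R(S)(\nu,\cdot)\big)(s)\big/K_i(\nu,s)\,,
\]
and its second moment is at most $L^2+\varsigma^*\le\ell$. In particular $g^2\le\ell$. By \eqref{slice} and Plancherel's identity,
\[
\M_i(u)=\Gamma_i\,m_u\,,\qquad m_u=\E\,(1-u(\nu))^2g^2(\nu,s)\,,
\]
where the expectation is over one site. Write $g_{jk}=g(\nu_{jk},s_{jk})$. The block sizes are chosen so that $2\sqrt{\ell/q}\le\delta\sqrt{t_j}$ at level $j$. There are fewer than $n$ sites in all the bands together. So, outside an event of probability $n^{-2d}$,
\[
|\wh g_{jk}-g_{jk}|\le\delta\sqrt{t_j}\qquad\text{for all }i,j,k\,.
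\]
Suppose that this holds. If $\wh g_{jk}^{\,2}>t_j$, then $|g_{jk}|\ge(1-\delta)|\wh g_{jk}|$. If $g_{jk}^2>t_j$, then $|\wh g_{jk}|\ge(1-\delta)|g_{jk}|$. The function $\chi_j$ is nondecreasing and vanishes on $[0,t_j]$. Therefore, with $c_\pm=(1-\delta)^{\mp2}$,
\[
\Sigma_-\le\wh\M_i(u)/\Gamma_i\le\Sigma_+\,,\qquad \Sigma_\pm=\sum_{j,k}2^{-j}(1-u(\nu_{jk}))^2\chi_j(c_\pm g_{jk}^2)\,.
\]
The terms of $\Sigma_\pm$ depend only on the sites, so they are independent. They all lie in $[0,t_0]$, because $2^{-j}(t_{j+1}-t_j)=t_0$. Also $\sum_j\chi_j(v)=(v-t_0)_+$ for $0\le v\le t_{j_*}=4\ell$. Hence
\[
c_\pm m_u-t_0\le\E\Sigma_\pm\le c_\pm m_u\,.
\]
By Bernstein's inequality \cite{BLM}, for $x>0$ each one-sided deviation of $\Sigma_\pm$ from its mean exceeds
\[
\sqrt{2t_0x\,\E\Sigma_\pm}+\tfrac23t_0x\le\delta\,\E\Sigma_\pm+t_0x/\delta
\]
with probability at most $e^{-x}$. So for $x\ge1$, outside a further event of probability $2e^{-x}$,
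\[
|\wh\M_i(u)/\Gamma_i-m_u|\le4\delta m_u+2\ell t_0x\,.
\]
Take $x=x_i(u)+(2d+1)\ell\le(2d+2)\ell\,x_i(u)$ for $u\in\Lambda_i$, and $x=(2d+1)\ell$ for $u=0$. The exceptional probabilities add up to at most $4In^{-2d-1}$, and \eqref{good} follows.
\end{proof}

For the lower bounds we use plane waves. Fix a real radial $\phi\in C_c^\infty(\bbb)$ with $\|\phi\|=1$, denote its Fourier transform by $\wt\phi$, and put $\Phi_z(x)=\phi(x)\cos(2\pi z\cdot x)$. Integration by parts along the hyperplane gives
\begin{equation}\label{wave}
|R(\Phi_z)(\nu,s)|\le C\big(1+|z-(z\cdot\nu)\nu|\big)^{-d}\,.
\end{equation}
Call a finite set $\Xi\subset\bbr^d$ \emph{separated} if the $2|\Xi|$ points $\pm z$, $z\in\Xi$, are at mutual distances at least $M_0$. The constant $M_0$ is taken so large that the Gram matrix of $(\Phi_z)_{z\in\Xi}$ has all its eigenvalues in $[1/4,1]$. This is possible because its entries decay rapidly off the diagonal. For a separated set, $\sum_z|\wt\phi(\zeta\pm z)|\le C$. So the Fourier transform of $S=\ve\sum_{z\in\Xi'}\Phi_z$, $\Xi'\subset\Xi$, satisfies
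\begin{equation}\label{schur}
|\theta(\zeta)|^2\le C\ve^2\sum_{z\in\Xi'}\big(|\wt\phi(\zeta-z)|+|\wt\phi(\zeta+z)|\big)\,.
\end{equation}

\begin{proposition}\label{PrAs}
Let a separated set $\Xi$ be divided into groups $\Xi_1,\dots,\Xi_m$ of equal size. Let $S=\ve\sum_k\tau_k\Phi_{z_k}$, where the $\tau_k\in\{0,1\}$ and the $z_k\in\Xi_k$ are independent and uniform. Let the errors be $\mathcal N(0,\varsigma^*)$. If a sequential procedure satisfies
\begin{equation}\label{info}
\ve^2\,\E\sum_{l=1}^n\sum_{z\in\Xi}R(\Phi_z)^2(\nu_l,s_l)\le\varsigma^*|\Xi|/2\,,
\end{equation}
where $\E$ includes the prior, then its Bayes risk is at least $m\ve^2/64$.
\end{proposition}

\begin{proof}
Project $\wh S$ on the span of the $\Phi_z$. Let $\wh\tau_k=1$ if the coefficients of the projection indexed by $\Xi_k$ have Euclidean norm greater than $\ve/2$, and $\wh\tau_k=0$ otherwise. The loss is then at least $(\ve^2/16)\sum_k\one_{\{\wh\tau_k\ne\tau_k\}}$.

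Let $\mathcal K_k$ be the Kullback divergence of the law of the data with $\tau_k=0$ from the law with $\tau_k=1$, averaged over all the other parameters. By the chain rule,
\[
\mathcal K_k=\frac{\ve^2}{2\varsigma^*|\Xi_k|}\,\E\Big[\sum_l\sum_{z\in\Xi_k}R(\Phi_z)^2(\nu_l,s_l)\,\Big|\,\tau_k=0\Big]\,.
\]
The conditional expectation is at most twice the unconditional one. So \eqref{info} gives $m^{-1}\sum_k\mathcal K_k\le1/2$. By Pinsker's inequality, $\wh\tau_k\ne\tau_k$ has probability at least $(1-\sqrt{\mathcal K_k/2})/2$. By concavity, the average of these probabilities is at least $1/4$.
\end{proof}

\section{Proofs}\label{sec5}

\subsection{Proof of Theorem \ref{Th1}}

Put $\M(\lambda)=\sum_{i\ge2}\M_i(\lambda_i)$ and $\varrho(\lambda)=\M(\lambda)+\sigma_\p Q^2(\lambda)/n$. We prove that, for arbitrary code lengths,
\begin{equation}\label{general}
\cR_\p(S^*,S)\le(1+C\delta)\min_{\lambda\in\Lambda}\big\{\varrho(\lambda)+4P_n(\lambda)\big\}+\ell^c/n\,.
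\end{equation}
On the support of $\varphi_i$, monotonicity gives $\lambda(\rho\nu)\le\lambda_i(\nu)\le\lambda(e^{-2\delta}\rho\nu)$. Since $\sum_i\varphi_i^2=1$,
\begin{equation}\label{sandwich}
\M(\lambda)\le\|S-S_\lambda\|^2\qquad\text{and}\qquad\|S-S_{\lambda^*}\|^2\le\M(\wh\lambda)\,.
\end{equation}
Moreover $Q(\lambda^*)=e^{(2d-1)\delta}Q(\wh\lambda)$. We apply Proposition \ref{PrLin} to the second stage, conditionally on the pilot scan. This stage has at least $(1-\delta)n$ points, and $\wh f$ is independent of $\wh\lambda$. So \eqref{pi} and Lemma \ref{LeV} give
\begin{equation}\label{stage2}
\cR_\p(S^*,S)\le(1+C\delta)\,\E_\p\varrho(\wh\lambda)+\ell^c/n\,.
\end{equation}

Suppose that the event of Proposition \ref{PrPilot} occurs. Fix $\lambda\in\Lambda$ and put $m=\max(I_\lambda,I_{\wh\lambda})$. Denote by $J'$ and $\varrho'$ the functions $J_n$ and $\varrho$ with the bands $i>m$ left out. The omitted terms are the same for $\lambda$ and $\wh\lambda$, so $J'(\wh\lambda)\le J'(\lambda)$. By \eqref{good},
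\[
(1-4\delta)\M_i(0)-2p_i\le(\wh\M_i(0)-p_i)_+\le(1+4\delta)\M_i(0)\,.
\]
Using also the first inequality in \eqref{good}, we obtain
\[
J'(\lambda)\le(1+4\delta)\varrho'(\lambda)+2P_n(\lambda)\,,\qquad J'(\wh\lambda)\ge(1-4\delta)\varrho'(\wh\lambda)-2\sum_{I_{\wh\lambda}<i\le m}p_i\,.
\]
The last sum is empty unless $m=I_\lambda$, and then it is at most $P_n(\lambda)$. Restoring the common terms, we get
\[
(1-4\delta)\varrho(\wh\lambda)\le(1+4\delta)\varrho(\lambda)+4P_n(\lambda)\,.
\]
On the complementary event $\varrho(\wh\lambda)\le L^2+\varsigma^*Q^2(\one_{nU})/n=O(n^{2d-2})$. This event contributes $O(n^{-2})$ to the expectation. Together with \eqref{stage2} this proves \eqref{general}.

For $x_i\equiv1+\ln|\Lambda|$, \eqref{pi} gives $P_n(\lambda)\le\ell^cN_\lambda^{d-1}(1+\ln|\Lambda|)/n$. By \eqref{sandwich} and Lemma \ref{LeV}, $\varrho(\lambda)\le(1+C\delta)\inf_w\cB_\p(\lambda,w,S)+\ell^c/n$. This proves the theorem. \qed

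\subsection{Proof of Theorem \ref{Th2}}

The half sphere is a bi-Lipschitz image of a cube. Using dyadic subcubes, we obtain partitions $\mathcal C_2,\dots,\mathcal C_I$ of $\Sp$ such that $\mathcal C_{i+1}$ refines or equals $\mathcal C_i$, and the cells of $\mathcal C_i$ have diameter at most $\delta e^{-i\delta}$ and measure at least $c(\delta e^{-i\delta})^{d-1}$. In particular $|\mathcal C_i|\le n^d$.

Let $\Lambda$ consist of all filters with values in $\{0,1/n,\dots,1\}$ which vanish for $|z|>e^{(I-1)\delta}$ and are constant on each set
\[
\{\rho\nu:\ e^{(i-2)\delta}<|\rho|\le e^{(i-1)\delta},\ \nu\in\Omega\}\,,\qquad\Omega\in\mathcal C_i\,,\quad2\le i\le I\,.
\]
If a profile $u\in\Lambda_i$ is nonzero on exactly $m$ cells, put $x_i(u)=1+(d+2)\ell m$. There are at most $n^{(d+1)m}$ such profiles, so $\sum_ue^{-x_i(u)}\le1$.

Now let $\lambda$ be any filter with $N_\lambda\le n$. Let $u_i(\nu)$ be the supremum of $\lambda_i$ over the cell of $\mathcal C_i$ which contains $\nu$. Put $\wt u_i=\lfloor nu_i\rfloor/n$ where $u_i\ge\delta$, and $\wt u_i=0$ elsewhere. The partitions are nested, so $\wt u_i$ is nonincreasing in $i$. Hence the $\wt u_i$ are the profiles of a filter $\wt\lambda\in\Lambda$. We bound the three terms of \eqref{general} at $\wt\lambda$.

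First, $1-\wt u_i\le(1-\lambda_i)/(1-\delta)+1/n$. By \eqref{sandwich},
\[
\M(\wt\lambda)\le(1+C\delta)\|S-S_\lambda\|^2+1/n\,.
\]
Second, monotonicity and the bound on the diameters give
\begin{equation}\label{ubar}
u_i(\nu)\le\bar\lambda(\rho\nu)\qquad\text{for }|\rho|\le e^{(i-1)\delta}\,.
\end{equation}
Hence $\wt\lambda\le\bar\lambda$ and $Q(\wt\lambda)\le Q(\bar\lambda)$.

Third, \eqref{ubar} implies $\int u_i\,d\nu\le Ce^{-(d-1/2)i\delta}Q(\bar\lambda)$. The number $m_i$ of cells on which $\wt u_i\ne0$ therefore satisfies
\[
m_i\le\ell^ce^{(d-1)i\delta}\int u_i\,d\nu\le\ell^{c+1}e^{-i\delta/2}Q(\bar\lambda)\,.
\]
For $2\le i\le I_{\wt\lambda}$ we have $m_i\ge1$ and $e^{(i-1)\delta}\le N_\lambda$. So \eqref{pi} yields, with a new $c$,
\[
P_n(\wt\lambda)\le\frac{\ell^cN_\lambda^{d-3/2}Q(\bar\lambda)}n\le\delta\,\frac{\sigma_\p Q^2(\bar\lambda)}n+\frac{\ell^{2c+2}N_\lambda^{2d-3}}n\,.
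\]
We insert these three bounds in \eqref{general} and apply Lemma \ref{LeV} to $\bar\lambda$. \qed

\subsection{Proof of Theorem \ref{Th3}}

Let $\Xi$ be a separated subset of the sphere $|z|=N$, with $|\Xi|\asymp N^{d-1}$, divided into $m$ groups of equal size. At most $Cv^{d-1}$ of its points lie within distance $v\ge1$ of a given line through the origin. So \eqref{wave} gives
\begin{equation}\label{sphere}
\sup_{\nu,s}\sum_{z\in\Xi}R(\Phi_z)^2(\nu,s)\le C\,.
\end{equation}
Thus \eqref{info} holds for every sequential design if $\ve^2=c_3\varsigma^*N^{d-1}/n$ with $c_3$ small. The Bayes risk is then at least $m\ve^2/64$. The images in Proposition \ref{PrAs} have $C^1$ norm $O(\ve mN)=O(N^{-3/2})$, so they lie in $\Theta(1,1)$.

Fix $v\ge1$. For each choice of $(z_1,\dots,z_m)$, let $\lambda$ be the indicator of the $v$-neighbourhood of the union of the segments $[-z_k,z_k]$. These filters form $\Lambda$. For large $N$ we have $\ln|\Lambda|\le dm\ln N$ and $N_\lambda\le2N$. By \eqref{schur}, the corresponding images satisfy
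\[
\|S-S_\lambda\|^2\le Cm\ve^2\int_{|\zeta|\ge v}|\wt\phi(\zeta)|\,d\zeta\,.
\]
A ray at angle $\vartheta\le\pi/2$ from a segment leaves its $(v+1)$-neighbourhood at distance at most $C\min(N,v/\vartheta)$. Hence
\[
Q(\lambda)\le Q(\bar\lambda)\le Cm\int_0^{\pi/2}\min(N,v/\vartheta)^{d-1/2}\vartheta^{d-2}d\vartheta\le C_v\,m\sqrt N\,.
\]
Since $A$ is bounded, $\inf_wV\le CQ^2$ for every filter. The variance term is therefore at most $C_v\varsigma^*m^2N/n\le C_v(c_1/c_3)m\ve^2$, for $\lambda$ as well as for $\bar\lambda$. We choose $v$ large and then $c_1$ small. The benchmark is then at most $m\ve^2/(128M)$ for every image in the support of the prior, and the theorem follows. \qed

\subsection{The upper bounds in Theorems \ref{Th4} and \ref{Th5}}

Put $D_t=\operatorname{diag}(t^{\gamma_1},\dots,t^{\gamma_d})$, $\Delta_t=\det D_t$ and $\lambda^t=(1-\sqrt a/t)_+$. Then $a(D_tz)=t^2a(z)$ and $\Delta_t^2t^{-\gamma^*}=t^\kappa$. Let $H_t(\nu)$ be the norm $\|h_\nu\|$ for $\lambda^t$, so that $H_1=H$. The substitution $\nu=D_t\omega/|D_t\omega|$ gives
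\begin{equation}\label{subst}
d\nu=\Delta_t|D_t\omega|^{-d}d\omega\,,\qquad H_t(\nu)=|D_t\omega|^{d-1/2}H(\omega)\,.
\end{equation}
Since $|D_t\omega|\ge t^{\gamma^*}|\omega'|$, it follows that $Q(\lambda^t)\le\q\,t^{\kappa/2}$.

By Lemma \ref{LeR}, $W^\circ(a,r)$ lies in some $\Theta(\alpha,L)$. Let $S\in W(a(O\,\cdot),r)$, with $O$ the identity if $T=T_1$. Consider the filter \eqref{family} with the true $a$ and $O$, and with
\[
N=\lceil t^{\mu/(d\beta)}\rceil\quad\text{if }T=T_1\,,\qquad N=\lceil\ell\,t^{1/\beta}\rceil\quad\text{if }T=T_0\,.
\]
In the first case $NU$ contains the set $\{\lambda^t>0\}$. In the second case the energy of $S$ outside $NU$ is $O(N^{-2\beta})=o(t^{-2})$, by Lemma \ref{LeR}. As $(1-\lambda^t)^2\le a/t^2$, in both cases
\[
\|S-S_\lambda\|^2\le(r+o(1))t^{-2}\,,\qquad Q(\lambda)\le\q\,t^{\kappa/2}+Q(\one_U)\,.
\]

Now replace the smoothness parameters and $O$ by the nearest grid points. This changes $\lambda$ only on $NU$, and there uniformly by less than any power of $1/n$. Indeed, outside $U$ and wherever one of the two filters is nonzero, $\sqrt a$ is a H\"older function of the parameters with a constant polynomial in $n$. To see this, note that $|z|\le n$ if $T=T_0$. If $T=T_1$, then $|z_k|\le n^2$ in case (A), and $|z_1\cdots z_d|\le n^d$ in case (M). Since $Q(\one_{NU})$ is polynomial in $n$, the effect on the bias and on $Q$ is negligible.

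Thus, if $t\to\infty$ and $t,N\le n$, Theorem \ref{Th1} and Lemma \ref{LeV} give, uniformly in $S$,
\begin{equation}\label{upper}
\cR^*(S^*,S)\le(1+o(1))\Big(\frac r{t^2}+\frac{\varsigma^*\q^2t^\kappa}n\Big)+\frac{\ell^cN^{d-1}}n\,.
\end{equation}
The bracket is minimized at
\begin{equation}\label{tn}
t_n=\Big(\frac{2rn}{\kappa\varsigma^*\q^2}\Big)^{1/(\kappa+2)},\qquad\text{where it equals}\quad\Big(1+\frac2\kappa\Big)\frac r{t_n^2}=\mathbf r_n\,.
\end{equation}
Take $t=\lceil t_n\rceil$. For $T=T_1$ the last term of \eqref{upper} is $o(\mathbf r_n)$, because $(1-1/d)\mu<\dd$. For $T=T_0$ it is $o(\mathbf r_n)$ when $d-1<\dd$. If $\dd\le d-1$, we take $t=\lceil n^{\beta/(2\beta+d-1)}\rceil$ and obtain the upper bound in Theorem \ref{Th5}(ii). \qed

\subsection{The lower bound in Theorems \ref{Th4} and \ref{Th5}(i)}

It is enough to treat $W(a,r)$ and $\mathcal N(0,\varsigma^*)$ errors. In this subsection $t=t_n$, $D=D_t$, $\Delta=\Delta_t$ and $\lambda=\lambda^1$.

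\medskip\noindent{\it Step 1: a Gaussian prior.} For a real $p\in C_c^\infty(\bbb\times\bbr^d)$, even in its second variable, let $\Op(p)$ be the real operator on $L_2(\bbr^d)$ with kernel
\begin{equation}\label{Op}
\int\e((x-y)\cdot z)\,p(x,D^{-1}z)\,dz\,.
\end{equation}
For two such functions $p,g$ put $P=\ve\Op(p)$ and $G=\ve\Op(g)$, where $\ve^2=t^{-2}/\Delta$. Their Hilbert--Schmidt product is $\langle P,G\rangle=t^{-2}\iint pg$. The prior is $S=PZ$, where $Z$ is Gaussian white noise. This $S$ is smooth and supported in $\bbb$, and its integral over a hyperplane $\Pi$ is $\langle Z,P^*\delta_\Pi\rangle$, where $\delta_\Pi$ is surface measure on $\Pi$.

The rule that chooses the hyperplanes $\Pi_l$ contributes to the likelihood a factor which does not depend on $Z$. So, for any sequential design, the posterior law of $Z$ is Gaussian with covariance $X^{-1}$, where
\[
X=\mathrm{Id}+\frac1{\varsigma^*}\sum_{l=1}^nP^*\delta_{\Pi_l}\otimes P^*\delta_{\Pi_l}\,.
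\]
The Bayes risk is at least $\E\operatorname{tr}(PX^{-1}P^*)$. Expanding the squared Hilbert--Schmidt norm of $PX^{-1/2}-GX^{1/2}$, we find
\begin{equation}\label{bayes}
\operatorname{tr}(PX^{-1}P^*)\ge t^{-2}\iint(2pg-g^2)-\frac n{\varsigma^*}\sup_\Pi\|GP^*\delta_\Pi\|^2\,.
\end{equation}

\medskip\noindent{\it Step 2: the prior is concentrated on the ball.} Assume that $\iint a(\eta)p^2(x,\eta)\,dx\,d\eta<r$. Let $\wt p$ be the Fourier transform of $p$ in $x$. In the Fourier variables, the map $Z\mapsto\sqrt a\,\theta$ has the kernel $\ve\sqrt{a(z)}\,\wt p(z-\zeta,D^{-1}\zeta)$. Therefore
\[
\E\int a|\theta|^2=\iint a(\eta+D^{-1}y)|\wt p(y,\eta)|^2dy\,d\eta\longrightarrow\iint ap^2<r\,.
\]
The kernel is bounded by $C\ve t(1+|z-\zeta|)^{-d-1}$, so the map has norm at most $C\Delta^{-1/2}$. By Gaussian concentration \cite{BLM}, the event $S\notin W(a,r)$ has probability at most $e^{-c\Delta}$, and $\Delta$ grows as a power of $n$.

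The set $W(a,r)$ is convex, closed and bounded in $L_2$. Projecting on it, we may assume that $\wh S\in W(a,r)$. As $\E\|S\|^4$ is bounded, the maximal risk on $W(a,r)$ is at least the Bayes risk minus $Ce^{-c\Delta/2}$.

\medskip\noindent{\it Step 3: the choice of $p$ and $g$.} Put $k=2r/(\kappa\q)$. On the open set $\mathcal O=\{|x|<1,\ 0<a(\eta)<1,\ \eta'\ne0\}$ define, with $\omega=\eta/|\eta|$,
\[
v(x,\eta)=\frac{k\,|\eta|^{d-1}}{|\omega'|^{1/2}H(\omega)\sqrt{A(x\cdot\omega'/|\omega'|)}}\,,\qquad p_0=\sqrt{\frac{\lambda v}{1-\lambda}}\,,\qquad g_0=(1-\lambda)p_0\,.
\]
These functions are positive, continuous and even in $\eta$. Extend them by zero outside $\mathcal O$. We have $p_0g_0=\lambda v$. So, for all $s$ and all unit $\omega$ with $\omega'\ne0$,
\begin{equation}\label{flat}
|\omega'|\int_{\{x\cdot\omega'/|\omega'|=s\}}\int_\bbr(p_0g_0)^2(x,u\omega)\,du\,dx\le k^2\,.
\end{equation}
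Since $\int_\bbb A^{-1/2}(x\cdot\nu)\,dx=A_*$ for every unit $\nu$, polar coordinates give $\iint\lambda^2v=k\q$.

By \eqref{subst}, $A_*\int|\nu'|^{-1/2}H_\tau(\nu)\,d\nu=\q\,\tau^{\kappa/2}$ for all $\tau>0$. We differentiate at $\tau=1$ under the integral sign. This is allowed because $\partial_\tau H_\tau$ is bounded near $\tau=1$ in case (A), and $H_\tau=\tau^{\kappa/2}H$ in case (M). The result is
\[
A_*\int_{\Sp}\frac1{|\omega'|^{1/2}H(\omega)}\int|u|^{2d-2}\big(\lambda(1-\lambda)\big)(u\omega)\,du\,d\omega=\frac{\kappa\q}2\,.
\]
As $a=(1-\lambda)^2$ on $\mathcal O$, we conclude that
\begin{equation}\label{values}
\iint ap_0^2=\iint g_0^2=\iint\lambda(1-\lambda)v=r\,,\qquad\iint(2p_0g_0-g_0^2)=r+2k\q\,.
\end{equation}
Take $p,g\in C_c^\infty(\mathcal O)$, even in $\eta$, with $0\le p\le p_0$ and $0\le g\le g_0$. The assumption of Step 2 then holds.

\medskip\noindent{\it Step 4: conclusion.} Let $\Pi$ have unit normal $\nu=D\omega/|D\omega|$, where $|\omega|=1$. By Lemma \ref{LeK}, uniformly in $\Pi$,
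\[
\|GP^*\delta_\Pi\|^2=\ve^4|D\omega|\Big(\int_\Pi\int(pg)^2(x,u\omega)\,du\,dx+o(1)\Big)\,.
\]
Here $t^{-\gamma^*}|D\omega|\to|\omega'|$ uniformly. The double integral is a uniformly continuous function of $(\Pi,\omega)$, and it vanishes unless $|\omega'|$ exceeds a positive constant. For such $\omega$ we have $\nu\to\omega'/|\omega'|$ uniformly. Hence \eqref{flat} and \eqref{tn} give
\[
\frac n{\varsigma^*}\sup_\Pi\|GP^*\delta_\Pi\|^2\le\frac{n\,t^{-4-\kappa}}{\varsigma^*}\big(k^2+o(1)\big)=t^{-2}\big(k\q+o(1)\big)\,.
\]
By \eqref{bayes} and Step 2, the lower limit of $t^2$ times the minimax risk is at least $\iint(2pg-g^2)-k\q$. Let $p\to p_0$ and $g\to g_0$ pointwise on $\mathcal O$. By dominated convergence and \eqref{values}, this bound tends to $r+k\q=(1+2/\kappa)r$. In view of \eqref{tn}, this is the claim. \qed

\subsection{The lower bounds in Theorem \ref{Th5}(ii) and (iii)}

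Again the errors are $\mathcal N(0,\varsigma^*)$. In case (A) we number the coordinates so that $\beta_1=\beta$. We apply Proposition \ref{PrAs} with $\ve^2=c_3N^{d-1}/n$ and $c_3$ small.

For (ii), take $N=n^{1/(2\beta+d-1)}$, $m=1$, and a separated subset $\Xi$ of the sphere $|z|=N$ with $|\Xi|\asymp N^{d-1}$. By \eqref{sphere}, condition \eqref{info} holds for every sequential design. If $O$ maps $z\in\Xi$ to the first axis, \eqref{schur} shows that $\ve\Phi_z$ satisfies $\int a(O\zeta)|\theta(\zeta)|^2d\zeta\le C\ve^2N^{2\beta}\le r$. So the prior is carried by $W^\circ(a,r)$, and the risk is at least $\ve^2/64\asymp N^{-2\beta}$.

For (iii), take $N=n^{1/(2\beta+\mu+d-1)}$. Let $\Xi_0$ consist of the points $z\in M_0\mathbb Z^d$ with $N\le z_1\le2N$ such that, for $k\ge2$, $|z_k|\le N^{\beta/\beta_k}$ in case (A) and $z_k=0$ in case (M). Then $|\Xi_0|\asymp N^\mu$. Let $\Xi=O^{-1}\Xi_0$, with groups of one point. By \eqref{schur}, all the images of the prior satisfy
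\[
\int a(O\zeta)|\theta(\zeta)|^2d\zeta\le C\ve^2N^{\mu+2\beta}\le r\,.
\]
By \eqref{wave}, for any hyperplane and any $z\in\Xi_0$, the average of $R(\Phi_{O^{-1}z})^2$ over the orthogonal group is at most $CN^{1-d}$. The law of a non sequential design does not depend on the image, and hence not on $O$. So \eqref{info} holds for some $O$. If the directions are uniformly distributed, the same computation gives \eqref{info} with $O$ the identity. The risk is at least $|\Xi_0|\ve^2/64\asymp N^{-2\beta}$. \qed

\appendix
\section{Appendix}

\subsection{A property of the Radon transform}

\begin{lemma}\label{LeR}
Let $a$ be of the form {\rm(A)} or {\rm(M)}. Every $S\in W^\circ(a,r)$ satisfies $\int(1+|z|)^{2\beta}|\theta|^2dz\le Cr$. Moreover $W^\circ(a,r)\subset\Theta(\alpha,L)$ for some $\alpha$ and $L$.
\end{lemma}

\begin{proof}
Both claims are invariant under rotations, so let $S\in W(a,r)$. If $f\in L_2(\bbr)$ vanishes outside $[-1,1]$, its Fourier transform satisfies $|\wt f|^2\le2\|f\|^2$. So at least half of its energy lies outside $[-1/8,1/8]$, and
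\[
\int|\wt f|^2\le2\cdot8^{2\beta}\int|z|^{2\beta}|\wt f|^2\,.
\]
In case (A), this inequality in a variable with $\beta_k=\beta$ gives $\|S\|^2\le Cr$, and we have $|z|^{2\beta}\le C(1+a(z))$. In case (M), we apply it in each variable in turn and get $\int\prod_k(1+|z_k|^{2\beta})|\theta|^2\le Cr$. This proves the first claim.

The Cauchy--Schwarz inequality and Plancherel's identity on $\nu^\perp$ give
\[
|\theta(\rho\nu)|^2\le C\int_{\nu^\perp}|\theta(\rho\nu+\zeta)|^2d\zeta\,.
\]
Hence $\int(1+|\rho|)^{2\beta}|\theta(\rho\nu)|^2d\rho\le Cr$ for every $\nu$. In the formula $R(S)(\nu,s)=\int\theta(\rho\nu)\e(\rho s)\,d\rho$, the part with $|\rho|>M\ge1$ is therefore $O(M^{1/2-\beta})$. The remaining part is bounded and Lipschitz in $(\nu,s)$ with constants $O(M^2)$, because $\theta$ and $\nabla\theta$ are bounded. Optimizing in $M$ gives the second claim.
\end{proof}

\subsection{A property of the variance term}

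\begin{lemma}\label{LeV}
For every filter $\lambda$ and all large $n$,
\[
\inf_wV(\lambda,w)\le(1+C\delta)Q^2(\lambda)+\ell^c\,,\qquad Q^2(\lambda)\le(1+C\delta)\inf_wV(\lambda,w)+\ell^c\,.
\]
\end{lemma}

\begin{proof}
We have $\inf_wV=Q_1^2$, where $Q_1=\int_{\Sp}\int_{-1}^1(A*h_\nu^2)^{1/2}ds\,d\nu$. Fix $\nu$ and write $h=h_\nu$. Let $M$ be the total variation of $\rho\mapsto|\rho|^{d-1}\lambda(\rho\nu)$. By monotonicity of $\lambda$ and the Cauchy--Schwarz inequality, for every $\rho_0>0$,
\[
M\le4(d-1)\int_0^\infty\rho^{d-2}\lambda(\rho\nu)\,d\rho\le C\big(\rho_0^{d-1}+\|h\|\rho_0^{-1/2}\big)\,.
\]
Thus $M\le C\|h\|^{1-1/(2d-1)}$. Since $|h(t)|\le M/|t|$, splitting the integral at $|t|=M^2/\|h\|^2$ gives $\int|t|^{1/2}h^2dt\le5M\|h\|$. The function $A$ is $\frac12$-H\"older on $\bbr$. Therefore
\[
\Big|\sqrt{(A*h^2)(s)}-\sqrt{A(s)}\,\|h\|\Big|\le C\sqrt{M\|h\|}\le C\|h\|^{1-1/(4d-2)}\le C\big(\delta\|h\|+\delta^{3-4d}\big)\,.
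\]
Integrating, we obtain $|Q_1-Q|\le C\delta Q+C\ell^{4d-3}$. Both inequalities follow from $(x+y)^2\le(1+\delta)x^2+(1+\ell)y^2$.
\end{proof}

\subsection{A property of the prior}

\begin{lemma}\label{LeK}
Let $D$ be a diagonal matrix with smallest diagonal entry $D_{\min}\ge1$, and let $p,g$ be as in \eqref{Op}. Uniformly over the hyperplanes $\Pi=\{x\cdot\nu=s\}$, with $\nu=D\omega/|D\omega|$ and $|\omega|=1$,
\[
\|\Op(g)\Op(p)^*\delta_\Pi\|^2=|D\omega|\Big(\int_\Pi\int_\bbr(pg)^2(x,u\omega)\,du\,dx+O(1/D_{\min})\Big)\,.
\]
\end{lemma}

\begin{proof}
The operator $\Op(g)\Op(p)^*$ has the kernel $\det D\cdot F(x,y,D(x-y))$, where
\[
F(x,y,\zeta)=\int\e(\zeta\cdot\eta)g(x,\eta)p(y,\eta)\,d\eta\,.
\]
This function and its derivatives decay rapidly in $\zeta$, uniformly in $(x,y)$. Put $M=|D\omega|\ge D_{\min}$, and write $x=x_0+\tau\nu/M$ with $x_0\in\Pi$. If $\zeta=D(x-y)$, then $y\cdot\nu-s=(\tau-\zeta\cdot\omega)/M$. Hence
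\[
\Op(g)\Op(p)^*\delta_\Pi(x)=M\int_{\{\zeta\cdot\omega=\tau\}}F(x,x-D^{-1}\zeta,\zeta)\,d\zeta\,.
\]
In this integral both $x$ and $x-D^{-1}\zeta$ are within $2|\zeta|/D_{\min}$ of $x_0$. We replace them by $x_0$ and use the slice theorem. The right side becomes
\[
M\Big(\int\e(\tau u)(pg)(x_0,u\omega)\,du+O\big(D_{\min}^{-1}(1+|\tau|)^{-2}\big)\Big)\,.
\]
Both the function and the main term vanish for $|x_0|\ge1$. Since $dx=dx_0\,d\tau/M$, Plancherel's identity in $\tau$ completes the proof.
\end{proof}

\end{document}
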